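\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\D}{\mathcal{S}}
\newcommand{\tuple}[1]{\langle #1 \rangle}
\newcommand{\set}[1]{\{ #1 \}}
\newcommand{\defeq}{\triangleq}
\newcommand{\Reach}{\mathit{Reach}}
\newcommand{\lex}{\mathrm{lex}}

\title{A Dichotomy for Robust Analysis of Integer Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A program analysis is robust under linear simulations, in the sense of Kincaid and Zhu, if every linear map that relates two programs also relates their analysis results. Constant propagation is not robust, but it can be strengthened to an analysis that is. This paper determines which abstract domains admit such a strengthening, for integer programs in Presburger arithmetic and domains defined by a Presburger formula with parameters. The strengthened analysis must be sound, and it must find every member of the domain that is inductive.

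A computable robust invariant generator with this property exists if and only if the members of the domain are unions of boundedly many lattice cosets. A computable robust loop summarization operator exists if and only if the members are periodic. Thus no such generator matches sign or interval analysis, and no such operator matches constant propagation. The lower bounds need robustness only under unimodular changes of variables. They hold for any representation of results in which one can decide whether a result has finitely many integer points in a given polyhedron.
\end{abstract}

\section{Introduction}

The user of a program analysis would like it to find the obvious facts about a program, and to keep finding them when the program is rewritten. This paper asks when both guarantees can be given at once.

Kincaid and Zhu \cite{KZ26} formalize the second guarantee as \emph{robustness}. Their central instance is robustness under \emph{linear simulations}: if a linear map sends the behaviors of a program $P$ to behaviors of $P'$, then it should send the analysis result for $P$ into the result for $P'$. This covers renaming a variable, adding an unrelated one, strengthening a guard, and changing coordinates. The first guarantee is naturally stated using an abstract domain. We say that an analysis \emph{subsumes} a domain if it establishes every member of the domain that is inductive for the program at hand.

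The two guarantees are sometimes compatible. Constant propagation is sensitive to the choice of coordinates, but Kincaid and Zhu remark that affine relations analysis can be viewed as its least robust generalization \cite[Example~4.3]{KZ26}. They also give a recipe for building robust analyses from restricted models of computation, and ask how widely it applies. One might hope that a suitable model would do for signs or intervals what affine relations do for constants.

We show that neither the recipe nor any other method can do so, and we identify exactly the domains for which a robust generalization exists. We consider programs over the integers that are defined in Presburger arithmetic, and \emph{definable} domains, whose members are the instances of one Presburger formula with parameters. All analyses are required to be sound. Our contributions are as follows.
\begin{itemize}
\item (Section~\ref{sec:structure}) We show that if the members of a definable domain are not unions of boundedly many cosets, then the domain exhibits one of two patterns along lines: a threshold or a missing point.
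\item (Section~\ref{sec:generators}) We prove that a computable robust \emph{invariant generator} subsumes a definable domain if and only if its members are unions of boundedly many cosets (Theorem~\ref{thm:generators}). If the generator need not be computable, but must express its results in linear arithmetic, then ``boundedly'' becomes ``finitely.''
\item (Section~\ref{sec:operators}) We prove that a computable robust \emph{iteration operator}, the component of an algebraic analysis that summarizes loops, subsumes a definable domain if and only if its members are periodic (Theorem~\ref{thm:operators}). For results in linear arithmetic, dropping computability does not help.
\end{itemize}
Table~\ref{tab:domains} lists some consequences. Our constructions are robust under all linear simulations, while the lower bounds in both theorems assume robustness only under unimodular changes of variables. The classification is therefore the same for every class of transformations between these two.

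\begin{table}[t]
\centering\small
\caption{Is the domain subsumed by a sound, robust analysis of integer programs with results in linear arithmetic? \label{tab:domains}}
\begin{tabular}{lccc}
\toprule
Domain & Any generator & Computable generator & Iteration operator\\ \midrule
Residues modulo a fixed $q$ & yes & yes & yes\\
Constants & yes & yes & no\\
Sets of at most $k$ constants & yes & yes & no\\
Bounded intervals & yes & no & no\\
Signs, intervals, octagons & no & no & no\\
The predicate $x \neq 0$ & no & no & no\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

\paragraph{Robust analyses.}
The closest work is that of Kincaid and Zhu \cite{KZ26}, from which we take the definition of robustness. They show that several existing analyses, including \cite{SK19,ZK21,CK24}, are robust under linear simulations. Their results are sufficient conditions for robustness. Ours limit the precision of every robust analysis, and hence of every instance of their recipe for linear simulations. Amato et al.\ \cite{APS10} and Ranzato and Zanella \cite{RZ18} improve numerical analyses by running them in well-chosen coordinates. Our lower bound shows that no computable analysis of integer programs captures the benefit of all such choices for intervals.

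\paragraph{Equalities and congruences.}
Our constructions build on the affine analysis of Karr \cite{Karr76} and the linear congruence analysis of Granger \cite{Granger91}. Lefaucheux et al.\ \cite{LOPW21} study cosets and their unions as invariants of linear loops. Computing an abstraction by absorbing counterexamples along an ascending chain is due to Reps et al.\ \cite{RSY04}, and a search over bounded unions of subspaces is used for weighted automata by Benalioua et al.\ \cite{BLR24}. Proposition~\ref{prop:bounded} combines these ideas. The new point is the converse: among definable domains, this construction reaches everything that a computable robust generator can.

\paragraph{Limits of invariant inference.}
The existence of a separating inductive invariant is undecidable for linear integer arithmetic \cite{Shoham18}, for semilinear sets \cite{FLOOPW25}, and for convex polyhedra \cite{Monniaux19}. Monniaux recently extended the last result to purely linear programs \cite{Monniaux26}. These results allow invariants with arbitrarily many inequalities. For the domains considered here, inference in fixed coordinates is decidable, and the obstruction arises from robustness alone. Accordingly, our reductions must make do with a \emph{single} inequality or disequality. Chini and Furbach \cite{CF21} give a semi-decision procedure for single inductive inequalities of Petri nets; our programs are not Petri nets, and we do not settle their decidability question.

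Several ingredients of our reductions are familiar. Squaring by repeated addition is used to defeat linear invariants in \cite{Shoham18}. Monniaux \cite{Monniaux26} localizes an inequality by adding a large multiple of a linear term, much as we do in Lemma~\ref{lem:lex}. Expressing a lexicographic order by large weights, and using an irrational eigenvector to rule out a best rational invariant, are folklore.

\section{Overview} \label{sec:overview}

Figure~\ref{fig:loops} shows three loops over one integer variable. Each preserves a predicate and is otherwise unconstrained. Parity analysis, conditional constant propagation, and sign analysis, respectively, verify them immediately. Robustness separates the three. For computable robust analyses, loop (a) can be handled by an iteration operator, loop (b) by an invariant generator but by no iteration operator, and loop (c) by neither.

\begin{figure}[t]
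\small
\begin{verbatim}
(a)  assume(x % 2 == 0);
     while (*) x = (x % 2 == 0) ? 2 * nondet() : nondet();   // x is even

(b)  assume(x == 0);
     while (*) x = (x == 0) ? 0 : nondet();                  // x == 0

(c)  assume(x >= 0);
     while (*) x = (x >= 0) ? abs(nondet()) : nondet();      // x >= 0
\end{verbatim}
\caption{Three loops and their invariants. \label{fig:loops}}
\end{figure}

The reason is that a robust analysis cannot succeed on one program in isolation. If it verifies loop (b), it must respect every linear equation that is preserved by any program. Consider the loop body $x' = x \land c' = c+1 \land z' = z+x$. For each integer $a$, it preserves $x = a \land z = ac$. A summary that respects all of these facts defines multiplication. (There are two equations here, but after adding a guard they can be merged into one.) An invariant generator escapes this argument, because the equations it must find all hold of the same initial states, and so span a single finite-dimensional space.

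Inequalities have no such finite basis. To rule out loop (c), we build a program that enumerates candidate solutions of a Diophantine system, and that may pass a candidate only after refuting it. If the system is unsolvable, the program reaches infinitely many states. If it has a solution, the search is trapped, and we show that one linear inequality is an inductive proof of this fact. The coefficients of the inequality encode the solution. An analysis that verifies loop (c) must respect this inequality, so its result reveals whether a solution exists.

It remains to see that these examples are typical. Along a line, a Presburger set is a combination of periodic behavior, thresholds, extra points, and missing points. Iteration operators can accommodate only the first. Invariant generators can also accommodate extra points.

\section{Background and Notation} \label{sec:background}

\subsection{Integer Programs}

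A set $X \subseteq \Z^n$ is \textbf{Presburger} if it is first-order definable in $\tuple{\Z,+,<}$. We use the following standard facts \cite{GS66,Haase18}. Presburger arithmetic is decidable. Every formula is equivalent to a Boolean combination of linear inequalities and congruences. Every Presburger set is a finite union of sets of the form $b + \N p_1 + \dots + \N p_j$. The graph of squaring is not Presburger. Finally, the integer points of a set defined in linear integer/rational arithmetic (LIRA) effectively form a Presburger set \cite{Weispfenning99}.

A \textbf{program} $P = \tuple{n,I,T}$ consists of a Presburger set $I \subseteq \Z^n$ of initial states and a Presburger transition relation $T \subseteq \Z^n \times \Z^n$. Algorithms receive programs as formulas. We write $T(J)$ for the image of a set $J$ under $T$, $T^*$ for the reflexive transitive closure, and $\Reach(P) \defeq T^*(I)$. We say that $T$ \textbf{preserves} $J \subseteq \Z^n$ if $T(J) \subseteq J$. If also $I \subseteq J$, then $J$ is an \textbf{inductive invariant} of $P$.

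A linear map $f : \Q^n \to \Q^{n'}$ acts on pairs componentwise. It is a \textbf{linear simulation} from $T$ to $T'$ if $f(T) \subseteq T'$, and from $\tuple{n,I,T}$ to $\tuple{n',I',T'}$ if in addition $f(I) \subseteq I'$. Simulations pull invariants back:
\begin{itemize}
\item[($\dagger$)] If $f$ is a linear simulation from $P$ to $P'$ and $J'$ is an inductive invariant of $P'$, then $\Z^n \cap f^{-1}(J')$ is an inductive invariant of $P$.
\end{itemize}
A matrix $U$ is \textbf{unimodular} if $U$ and $U^{-1}$ have integer entries. We write $UP \defeq \tuple{n,U(I),U(T)}$.

\subsection{Analyses}

An \textbf{invariant generator} $A$ assigns to each program a set $A(P) \subseteq \Q^n$. An \textbf{iteration operator} assigns to each Presburger transition relation a relation $T^\star \subseteq \Q^n \times \Q^n$. We call either kind of analysis
\begin{itemize}
\item \textbf{sound} if $\Reach(P) \subseteq A(P)$, respectively $T^* \subseteq T^\star$;
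\item \textbf{robust} if $f(A(P)) \subseteq A(P')$, respectively $f(T^\star) \subseteq T'^\star$, for every linear simulation $f$;
\item \textbf{coordinate-free} if $A(UP) = U(A(P))$, respectively $U(T)^\star = U(T^\star)$, for every unimodular $U$.
\end{itemize}
Robustness is the notion of \cite{KZ26}, with rational vector spaces as the base category. A robust analysis is coordinate-free, since $U$ and $U^{-1}$ are both simulations.

The exact semantics is sound and robust, so a lower bound must require that results be usable. We call an analysis
\begin{itemize}
\item \textbf{definable} if each of its results is LIRA-definable;
\item \textbf{computable} if an algorithm produces a LIRA formula for each result;
\item \textbf{effective} if an algorithm decides, given an input and a rational polyhedron, whether the result has finitely many integer points in that polyhedron. For generators, we require this only of programs with one initial state.
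\end{itemize}
A computable analysis is both definable and effective. Effectiveness also covers richer representations, such as automata reading binary encodings of integers.

\subsection{Domains}

\begin{definition}
A \textbf{definable domain} is a family $\D = \set{S_\pi : \pi \in \Pi}$ of sets $S_\pi = \set{x \in \Z^m : \varphi(x,\pi)}$, where $\Pi$ and $\varphi$ are Presburger. Let $J$ range over the sets $S \times \Z^{n-m}$ with $S \in \D$ and $n \geq m$. A generator \textbf{subsumes} $\D$ if $A(P) \cap \Z^n \subseteq J$ whenever $J$ is an inductive invariant of $P$. An iteration operator \textbf{subsumes} $\D$ if $T^\star \cap (\Z^n \times \Z^n)$ preserves $J$ whenever $T$ does.
\end{definition}

\begin{example}
Every finite collection of Presburger subsets of $\Z^m$ is a definable domain, as is each domain in Table~\ref{tab:domains} (in any fixed dimension). Without robustness, subsuming a definable domain is easy. The condition that $S_\pi \times \Z^{n-m}$ is inductive is a Presburger formula in $\pi$, so the intersection of all inductive members is computable. An iteration operator is obtained in the same way.
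\end{example}

For a robust analysis, subsumption amounts to success on loops like those of Figure~\ref{fig:loops}. Let $T_S$ be the relation $x \in S \Rightarrow x' \in S$ on $\Z^m$, and let $P_S \defeq \tuple{m,S,T_S}$. Projection onto the first $m$ variables is a simulation into $T_S$ from any $T$ that preserves $S \times \Z^{n-m}$. This gives the following.

\begin{observation} \label{obs:single}
A robust generator subsumes $\D$ iff $A(P_S) \cap \Z^m \subseteq S$ for all $S \in \D$. A robust iteration operator subsumes $\D$ iff $T_S^\star \cap (\Z^m \times \Z^m)$ preserves $S$ for all $S \in \D$.
\end{observation}

A \textbf{coset} is a translate of a subgroup of $\Z^m$, of any rank; in particular, a point is a coset. A \textbf{flat} is a non-empty intersection of $\Z^m$ with an affine subspace of $\Q^m$. Every flat is a coset, and no flat is a finite union of strictly smaller flats. A set $S$ is \textbf{periodic} if $S + q\Z^m = S$ for some $q \geq 1$.

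\section{The Structure of Definable Domains} \label{sec:structure}

This section reduces the classification to patterns in one variable. The proofs of its two lemmas appear in Appendix~\ref{sec:proofs}.

Fix a definable domain $\D$. Write its formula as a Boolean combination of $r \geq 1$ linear inequalities and some congruences with a common modulus $q$. The \textbf{pieces} of a member $S$ are the sets
\[ \set{y \in \Z^m : \rho + qy \in S}, \qquad \rho \in \set{0,\dots,q-1}^m . \]
Once $\pi$ and $\rho$ are fixed, each congruence has a constant truth value. Every piece is therefore a Boolean combination of $r$ linear inequalities.

A \textbf{trace} of a set $S \subseteq \Z^m$ is a set of the form $\set{t \in \Z : b + td \in S}$, where $b,d \in \Z^m$. A trace of a piece of $S$, or of a trace of $S$, is again a trace of $S$.

\begin{lemma} \label{lem:structure}
For each $S \in \D$, the following are equivalent:
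\begin{enumerate}
\item $S$ is a finite union of cosets;
\item neither $\N$ nor $\Z \setminus \set{0}$ is a trace of $S$;
\item every piece of $S$ is a finite union of flats.
\end{enumerate}
\end{lemma}

A domain may approximate a threshold without containing one, as bounded intervals do. Call $R \subseteq \Z$ a \textbf{step of length $N$} if $R$ contains $0,\dots,N$ and no negative integer. Say that $\D$ \textbf{has long steps} if for every $N$, some member of $\D$ has a trace that is a step of length $N$. This holds in particular if $\N$ is a trace of some member.

\begin{lemma} \label{lem:steps}
Suppose that every member of $\D$ is a finite union of cosets, but that the number of cosets required is unbounded. Then $\D$ has long steps.
\end{lemma}

\section{Robust Invariant Generation} \label{sec:generators}

We first construct robust generators for domains built from cosets. We then show that each pattern of Section~\ref{sec:structure} is an obstruction.

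\subsection{Generators Built from Cosets}

For $k \geq 1$, let $A_k(P)$ be the intersection of all inductive invariants of $P$ that are unions of at most $k$ cosets. There is at least one such invariant, namely $\Z^n$.

\begin{proposition} \label{prop:bounded}
The generator $A_k$ is sound, robust, and computable. It subsumes every domain whose members are unions of at most $k$ cosets.
\end{proposition}
\begin{proof}
Soundness and subsumption are immediate. If $f$ is linear and $C$ is a coset, then $\Z^n \cap f^{-1}(C)$ is a coset or empty, so robustness follows from ($\dagger$).

To compute $A_k(P)$, we build a tree whose nodes are tuples $\tuple{C_1,\dots,C_k}$. Each $C_i$ is either empty or a coset, given by a point and generators. At the root, all are empty. Consider a node, and let $J = \bigcup_i C_i$. If $J$ is an inductive invariant, the node is a leaf. Otherwise, use a decision procedure for Presburger arithmetic to find a point $y \in (I \cup T(J)) \setminus J$. The node then has $k$ children, the $i$th of which replaces $C_i$ by the least coset containing $C_i \cup \set{y}$.

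Strictly ascending chains of subgroups of $\Z^n$ are finite, and hence so are those of cosets. Every branch is thus finite, and the tree is finite by K\"onig's lemma.

Let $D_1 \cup \dots \cup D_k$ be an inductive invariant in which each $D_i$ is a coset or empty. Suppose that an inner node has $C_i \subseteq D_i$ for all $i$. Its point $y$ lies in some $D_j$, so its $j$th child has the same property. Since the root has the property, so does some leaf. It follows that $A_k(P)$ is the intersection of the sets $J$ at the leaves.
\end{proof}

If we give up computability, the number of cosets need not be bounded.

\begin{proposition} \label{prop:unbounded}
If every member of a definable domain $\D$ is a finite union of cosets, then some sound, robust, definable generator subsumes $\D$.
\end{proposition}
\begin{proof}
Let $q$ be the modulus of $\D$. Call a subset of a subgroup $\Lambda \subseteq \Z^n$ \emph{closed in $\Lambda$} if it is a finite union of sets $(\rho + q\Lambda) \cap F$, where $\rho \in \Lambda$ and $F$ is an affine subspace of $\Q^n$. Closed sets are Presburger, and the intersection of two closed sets is closed. They satisfy the descending chain condition, because they are relatively Zariski closed in each of the finitely many classes of $\Lambda/q\Lambda$. Moreover, if $f$ is linear, $f(\Lambda) \subseteq \Lambda'$, and $J'$ is closed in $\Lambda'$, then $\Lambda \cap f^{-1}(J')$ is closed in $\Lambda$.

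Let $\Lambda_P$ be the group generated by the states that occur in $I$ or $T$. It is an inductive invariant, so there is a least inductive invariant that is closed in $\Lambda_P$. Let $A(P)$ be this set. Then $A$ is sound and definable. A linear simulation $f$ from $P$ to $P'$ satisfies $f(\Lambda_P) \subseteq \Lambda_{P'}$. By ($\dagger$), $\Lambda_P \cap f^{-1}(A(P'))$ is a closed inductive invariant of $P$, so $A$ is robust. Finally, each $S \in \D$ is closed in $\Z^m$ by Lemma~\ref{lem:structure}. Hence $\Lambda_P \cap (S \times \Z^{n-m})$ is closed in $\Lambda_P$, which gives subsumption.
\end{proof}

\subsection{Lower Bounds}

Throughout this subsection, $A$ is a sound, coordinate-free generator that subsumes $\D$. We first show that $A$ must respect each trace of a member of $\D$, applied to any affine term.

Given $P = \tuple{n,I,T}$, let $\widehat{P}$ be its image under the embedding $s \mapsto (0,1,s)$ of $\Z^n$ into $\Z^m \times \Z \times \Z^n$. Define
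\[ A^\circ(P) \defeq \set{s \in \Z^n : (0,1,s) \in A(\widehat{P})} . \]
Then $A^\circ$ is sound. It is effective if $A$ is, and its results are Presburger if $A$ is definable.

\begin{lemma} \label{lem:transfer}
Let $R$ be a trace of a member of $\D$, and let $u : \Z^n \to \Z$ be affine. If $u^{-1}(R)$ is an inductive invariant of $P$, then $A^\circ(P) \subseteq u^{-1}(R)$.
\end{lemma}
\begin{proof}
Let $R = \set{t : b + td \in S}$ with $S \in \D$. Write $g(s) \defeq b + u(s)d$ as $Ms + b'$, with $M$ and $b'$ integral. Then $g^{-1}(S) = u^{-1}(R)$. The map
\[ U(w,h,s) \defeq (w + Ms + hb',\, h,\, s) \]
is unimodular and sends $(0,1,s)$ to $(g(s),1,s)$. So $S \times \Z^{1+n}$ is an inductive invariant of $U\widehat{P}$. If $s \in A^\circ(P)$, then $(g(s),1,s) \in U(A(\widehat{P})) = A(U\widehat{P})$, and therefore $g(s) \in S$.
\end{proof}

The next lemma packs several affine tests into one. Number the coordinates of $\Z^n$ from $0$, and let
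\[ \Omega \defeq \set{s \in \Z^n : 0 \leq s_j \leq 2s_0 \text{ for all } j} . \]

\begin{lemma} \label{lem:lex}
Let $a_0 \in \N$, and let $e_1,\dots,e_p : \Z^n \to \Z$ be affine. There is an affine $u : \Z^n \to \Z$ such that for every $s \in \Omega$, the sign of $u(s)$ is that of the first non-zero entry of
\[ (a_0 - s_0,\ e_1(s),\ \dots,\ e_p(s)), \]
and $u(s) = 0$ if all entries are zero.
\end{lemma}
\begin{proof}
The slice of $\Omega$ on which $s_0 = a_0$ is finite. Choose an integer $K \geq 2$ such that $|e_j| \leq K-1$ on this slice for all $j$. Then $e \defeq \sum_j K^{p-j}e_j$ has the required sign on the slice. Next choose $C \in \N$ such that $|e(s)| \leq C(s_0+1)$ on $\Omega$. Off the slice we have $s_0 + 1 \leq (a_0+2)|a_0 - s_0|$. So we may take $u(s) \defeq (C(a_0+2)+1)(a_0 - s_0) + e(s)$.
\end{proof}

A \textbf{square system} is a formula
\[ E \;=\; L(x,y) \land \bigwedge_{i=1}^{\ell} y_i = x_i^2 , \]
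where $L$ is a conjunction of affine equations with integer coefficients. It is undecidable whether a polynomial equation has a solution in natural numbers \cite{Matiyasevich93}. By naming subterms and using $2ab + a^2 + b^2 = (a+b)^2$, the same holds for square systems.

A \textbf{candidate} for $E$ is a tuple $v = (v_0,x,y) \in \N^{1+2\ell}$ whose coordinates are all at most $v_0$. It \emph{solves} $E$ if $(x,y)$ does. In the lexicographic order, the candidates form a single infinite sequence that begins at $0$, and its successor function is Presburger.

The next two proofs construct programs whose states consist of $v$ followed by some counters. In both, the only initial state is the origin, and transitions are restricted to have their source and target in $\Omega$. Whether a set is an inductive invariant then depends only on its intersection with $\Omega$.

\begin{proposition}[Thresholds] \label{prop:threshold}
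If $\D$ has long steps, then $A$ is not effective.
\end{proposition}
\begin{proof}
Given a square system $E$, we construct a program $P$. It has two counters $c_{i\sigma}$ and $z_{i\sigma}$ for each $i \leq \ell$ and each sign $\sigma \in \set{+1,-1}$, and two kinds of transition.
\begin{itemize}
\item \emph{(Accumulate)} For some $i$ and $\sigma$, add $1$ to $c_{i\sigma}$ and $x_i$ to $z_{i\sigma}$.
\item \emph{(Reject)} Replace the candidate $v$ by its successor, and reset all counters to zero. This is enabled if $L(x,y)$ is false. It is also enabled if, for some $i$ and $\sigma$,
\[ \sigma(c_{i\sigma} - x_i) \geq 0, \qquad \sigma(z_{i\sigma} - y_i) < 0, \]
and all counters other than $c_{i\sigma}$ and $z_{i\sigma}$ are zero.
\end{itemize}
We show that $A^\circ(P) \cap \Omega$ is finite if and only if $E$ is solvable.

Suppose that $E$ is unsolvable. Consider a candidate $v$, with all counters zero. If $L$ fails, then $v$ can be rejected at once. Otherwise $x_i^2 \neq y_i$ for some $i$. If $x_i^2 < y_i$, accumulate $x_i$ times with $\sigma = +1$, which gives $c_{i\sigma} = x_i$ and $z_{i\sigma} < y_i$. If $x_i^2 > y_i$, accumulate with $\sigma = -1$ until $z_{i\sigma}$ first exceeds $y_i$, which gives $c_{i\sigma} \leq x_i$ and $y_i < z_{i\sigma} \leq y_i + x_i \leq 2v_0$. In both cases the run stays in $\Omega$ and enables \emph{Reject}. So every candidate is reached, and $A^\circ(P) \cap \Omega$ is infinite by soundness.

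Now suppose that a candidate $a = (a_0,\alpha,\beta)$ solves $E$. Define the linear function
\[ e \defeq \sum_{i,\sigma} \sigma\,(z_{i\sigma} - \alpha_i c_{i\sigma}) . \]
Apply Lemma~\ref{lem:lex} to $a_1 - v_1, \dots, a_{2\ell} - v_{2\ell}, e$. We obtain an affine $u$ such that, on $\Omega$,
\[ u \geq 0 \iff v <_{\lex} a \ \lor\ (v = a \land e \geq 0) . \]
We check that $u \geq 0$ is an inductive invariant. It holds at the origin. \emph{Accumulate} leaves $v$ unchanged, and when $v = a$ it also leaves $e$ unchanged, since $x_i = \alpha_i$. \emph{Reject} takes a candidate $v <_{\lex} a$ to a state with $v \leq_{\lex} a$ and $e = 0$. Finally, suppose that \emph{Reject} is enabled at $v = a$. Since $L$ holds there, it is enabled by some $i$ and $\sigma$. Using $y_i = \alpha_i x_i$, we get
\[ e = \sigma(z_{i\sigma} - \alpha_i c_{i\sigma}) = \sigma(z_{i\sigma} - y_i) - \alpha_i\,\sigma(c_{i\sigma} - x_i) < 0 , \]
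so the source of this transition does not satisfy $u \geq 0$.

Let $J$ be the set of states in $\Omega$ with $u \geq 0$. It is finite, because $v_0 \leq a_0$ on $J$. Let $N$ be the maximum of $u$ on $J$, and let $R$ be a step of length $N$ that is a trace of a member of $\D$. Then $\Omega \cap u^{-1}(R) = J$, so $u^{-1}(R)$ is an inductive invariant. By Lemma~\ref{lem:transfer}, $A^\circ(P) \cap \Omega \subseteq J$.

If $A$ were effective, we could therefore decide whether $E$ is solvable.
\end{proof}

\begin{proposition}[Missing points] \label{prop:hole}
If $\Z \setminus \set{0}$ is a trace of a member of $\D$, then $A$ is neither effective nor definable.
\end{proposition}
\begin{proof}
Given a square system $E$, let $P$ have counters $c,z \in \Z^\ell$ and the following transitions.
\begin{itemize}
\item \emph{(Guess)} From the origin, move to any state in which $v$ is a candidate, $L(x,y)$ holds, $c = x$, and $z = y$.
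\item \emph{(Count down)} For some $i$, subtract $1$ from $c_i$ and $x_i$ from $z_i$.
\end{itemize}
We claim that for every non-zero candidate $a = (a_0,\alpha,\beta)$, the state $(a,0,0)$ belongs to $A^\circ(P)$ if and only if $a$ solves $E$.

If $a$ solves $E$, then this state is reachable. Suppose that it does not. By Lemma~\ref{lem:lex}, there is an affine $u$ such that, on $\Omega$,
\[ u = 0 \iff v = a \land \bigwedge_i z_i = \alpha_i c_i . \]
The origin has $u \neq 0$, since $a \neq 0$. So does every target of \emph{Guess}, since $a$ does not solve $E$. \emph{Count down} leaves $v$ unchanged, and when $v = a$ it leaves each $z_i - \alpha_i c_i$ unchanged. Thus $u \neq 0$ is an inductive invariant. It excludes $(a,0,0)$, so the claim follows from Lemma~\ref{lem:transfer}.

The states $(v,0,0)$ in which $v$ is a candidate are the integer points of a polyhedron. Since $v_0$ may be increased freely, $A^\circ(P)$ contains infinitely many of them if $E$ is solvable, and only the origin otherwise. So $A$ is not effective. When $E$ is the system $y_1 = x_1^2$, the states of this form in $A^\circ(P)$ project onto the graph of squaring. So $A$ is not definable.
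\end{proof}

Proposition~\ref{prop:threshold} does not exclude definable generators, and by Proposition~\ref{prop:unbounded} one exists for bounded intervals. A true threshold does exclude them.

\begin{proposition} \label{prop:irrational}
If $\N$ is a trace of a member of $\D$, then $A$ is not definable.
\end{proposition}
\begin{proof}
Let $P$ have two variables, initial state $(x,y) = (1,0)$, and transition relation
\[ x \geq 1 \land y \geq 0 \land x' = 2x+y \land y' = x+y . \]
A transition maps the slope $t = y/x$ to $\mu(t) = (1+t)/(2+t)$. On $[0,\infty)$, the function $\mu$ is increasing and has the unique fixed point $\theta = (\sqrt{5}-1)/2$. It satisfies $\mu(t) > t$ below $\theta$ and $\mu(t) < t$ above $\theta$. Hence the slopes of the reachable states converge to $\theta$, and $ix - jy \geq 0$ is an inductive invariant for all positive integers $i,j$ with $i/j > \theta$. By soundness and Lemma~\ref{lem:transfer}, the supremum of $y/x$ over
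\[ Y \defeq \set{(x,y) \in A^\circ(P) : x \geq 1 \land y \geq 0} \]
is exactly $\theta$.

If $A$ were definable, $Y$ would be a finite union of sets $b + \N p_1 + \dots + \N p_j$ with non-zero periods $p_i$. These periods have non-negative coordinates, and their first coordinates are positive because slopes in $Y$ are bounded. The supremum of the slope over such a set is the largest of the slopes of $b,p_1,\dots,p_j$. It is therefore rational, whereas $\theta$ is not.
\end{proof}

\subsection{The Classification}

\begin{theorem} \label{thm:generators}
Let $\D$ be a definable domain.
\begin{enumerate}
\item If there is a $k$ such that every member of $\D$ is a union of at most $k$ cosets, then some sound, robust, computable generator subsumes $\D$. Otherwise, no sound, coordinate-free, effective generator does.
\item If every member of $\D$ is a finite union of cosets, then some sound, robust, definable generator subsumes $\D$. Otherwise, no sound, coordinate-free, definable generator does.
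\end{enumerate}
\end{theorem}
\begin{proof}
The positive statements are Propositions~\ref{prop:bounded} and~\ref{prop:unbounded}. Suppose that some member is not a finite union of cosets. By Lemma~\ref{lem:structure}, it has $\N$ or $\Z \setminus \set{0}$ as a trace. In the first case, Propositions~\ref{prop:threshold} and~\ref{prop:irrational} exclude effective and definable generators. In the second, Proposition~\ref{prop:hole} excludes both. The remaining case of (1) is that every member is a finite union of cosets, with no common bound. Then Lemma~\ref{lem:steps} and Proposition~\ref{prop:threshold} apply.
\end{proof}

\section{Robust Loop Summarization} \label{sec:operators}

A loop summary can be read forwards or backwards. An iteration operator that respects a predicate therefore yields one generator for the predicate and another for its negation. This section applies Theorem~\ref{thm:generators} to both.

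\subsection{Integer Transition Relations}

Fix $q \geq 1$. For a transition relation $T$, let $\Lambda_T$ be the group generated by the states that occur in $T$, and let $G_T$ be the image of $T$ on the finite set $\Lambda_T/q\Lambda_T$. Define $T^{\star_q}$ to consist of the identity on $\Q^n$, together with all pairs $(s,s') \in \Lambda_T \times \Lambda_T$ whose classes are related by $G_T^*$.

\begin{proposition} \label{prop:modular}
The operator $\star_q$ is sound, robust, and computable. It subsumes every domain whose members satisfy $S + q\Z^m = S$.
\end{proposition}
\begin{proof}
Every path of $T$ projects to a path of $G_T$, which gives soundness. A linear simulation from $T$ to $T'$ maps $\Lambda_T$ into $\Lambda_{T'}$ and $q\Lambda_T$ into $q\Lambda_{T'}$. It thus induces a graph homomorphism from $G_T$ to $G_{T'}$, which gives robustness. We compute $\Lambda_T$ by repeatedly adjoining a state of $T$ that lies outside the group generated so far; this terminates by the ascending chain condition. Each edge of $G_T$ is then a Presburger query. Finally, suppose that $T$ preserves $J$ and $J + q\Z^n = J$. Each class modulo $q\Lambda_T$ lies inside or outside $J$, and no edge of $G_T$ leads from inside to outside. So $T^{\star_q}$ preserves $J$.
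\end{proof}

\begin{theorem} \label{thm:operators}
Let $\D$ be a definable domain. If every member of $\D$ is periodic, then some sound, robust, computable iteration operator subsumes $\D$. Otherwise, no sound, coordinate-free iteration operator that is definable or effective does.
\end{theorem}
\begin{proof}
Let $q$ be the modulus of $\D$. The complements of its members form a definable domain $\overline{\D}$ with the same modulus. Consider the condition
\begin{itemize}
\item[($\ddagger$)] every member of $\D$ and of $\overline{\D}$ is a finite union of cosets.
\end{itemize}
Under ($\ddagger$), Lemma~\ref{lem:structure} shows that each piece of a member $S$, and also the complement of that piece, is a finite union of flats. Together these flats cover $\Z^m$, so one of them is $\Z^m$. Every piece is then empty or all of $\Z^m$, which means that $S + q\Z^m = S$.

If every member is periodic, then ($\ddagger$) holds, and Proposition~\ref{prop:modular} supplies the operator.

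Conversely, let $\star$ be a sound, coordinate-free operator that subsumes $\D$ and is definable or effective. Define
\[ A(P) \defeq T^\star(I), \qquad \overline{A}(P) \defeq \big((T^{-1})^\star\big)^{-1}(I) . \]
Both generators are sound and coordinate-free, and both are definable if $\star$ is. Both are effective if $\star$ is: when $I = \set{s}$, a query about a polyhedron $X$ becomes a query about $\set{s} \times X$ or $X \times \set{s}$. The generator $A$ subsumes $\D$. A relation on $\Z^n$ preserves a set exactly when its converse preserves the complement, so $\overline{A}$ subsumes $\overline{\D}$. Theorem~\ref{thm:generators} now gives ($\ddagger$), so every member of $\D$ is periodic.
\end{proof}

Together with Observation~\ref{obs:single}, the two theorems establish the claims made about Figure~\ref{fig:loops}.

\subsection{Mixed Integer/Rational Transition Formulas}

The iteration operators of \cite{KZ26} are defined on all LIRA transition formulas. The lower bound of Theorem~\ref{thm:operators} applies to them by restriction. The construction, however, does not extend: once the input may also have non-integer states, even the predicate ``$x$ is an integer'' is out of reach.

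\begin{proposition}
Let $\star$ map LIRA transition formulas to LIRA transition formulas, and suppose that it is sound and robust under linear simulations. Let $S \subseteq \Z^m$ be a non-empty Presburger set, and let $F_S$ be the formula $x \in S \Rightarrow x' \in S$, interpreted over $\Q^m$. Then $F_S^\star$ does not entail $F_S$.
\end{proposition}
\begin{proof}
Suppose that it does. As in Observation~\ref{obs:single}, the restriction of $\star$ to integer transition relations subsumes $\set{S}$. By Theorem~\ref{thm:operators}, $S + q\Z^m = S$ for some $q \geq 1$. Fix $b \in S$, and let $d$ be the first unit vector. Let $T$ be the following relation on $\Z^4$:
\[ h = h' = 1 \land x' = x \land c' = c+1 \land z' = z+x . \]
For an integer $a$ and a prime $p > q$, consider the linear map
\[ f(h,x,c,z) \defeq hb + \frac{q}{p^2}\big((x - ah) + p(z - ac)\big)\,d . \]
Take any transition of $T$. If $x \not\equiv a \pmod p$, the image of its source is not an integer vector, and so lies outside $S$. If $x \equiv a \pmod p$, the images of its source and target differ by an element of $q\Z^m$. Hence $f$ is a linear simulation from $T$ to $F_S$.

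Suppose that $T^\star$ relates $(1,a,0,0)$ to $(1,a,c,z)$, where $c \in \N$ and $z \in \Z$. Since $f(1,a,0,0) = b \in S$, robustness gives $f(1,a,c,z) \in S \subseteq \Z^m$, so $p$ divides $z - ac$. This holds for every prime $p > q$, and therefore $z = ac$. By soundness, $T^\star$ does relate these states when $z = ac$. Taking $c = a$ makes the graph of squaring Presburger, a contradiction.
\end{proof}

\section{Conclusion}

For integer programs, robustness under linear changes of variables sharply limits which definable domains an analysis can promise to subsume. A computable invariant generator can promise equalities, congruences, and bounded disjunctions of them. An iteration operator can promise only periodic sets. Robust analyses can of course still prove inequalities, as those of \cite{KZ26} do. But their guarantees must depend on how a loop maintains an inequality, and not merely on the fact that it does.

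Several cases lie outside this classification. Our constructions are for integer programs, and we have not determined which domains can be subsumed by generators for mixed or purely rational programs. We have not treated families of predicates that are not given by a single formula, nor bounded the complexity of $A_k$. Finally, our lower bounds concern analyses that return a set of states or a relation, and make no claim about tools that only check a given assertion.

\begin{thebibliography}{99}\small

\bibitem{APS10} G.~Amato, M.~Parton, and F.~Scozzari. Deriving numerical abstract domains via principal component analysis. In \emph{SAS}, 2010.

\bibitem{BLR24} Y.~I.~Benalioua, N.~Lhote, and P.-A.~Reynier. Minimizing cost register automata over a field. In \emph{MFCS}, 2024.

\bibitem{CF21} P.~Chini and F.~Furbach. Petri net invariant synthesis. arXiv:2105.03096, 2021.

\bibitem{CK24} J.~Cyphert and Z.~Kincaid. Solvable polynomial ideals: The ideal reflection for program analysis. \emph{Proc.\ ACM Program.\ Lang.}, 8(POPL), 2024.

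\bibitem{FLOOPW25} N.~Fijalkow, E.~Lefaucheux, P.~Ohlmann, J.~Ouaknine, A.~Pouly, and J.~Worrell. On the Monniaux problem in abstract interpretation. \emph{J.~ACM}, 72(2), 2025.

\bibitem{GS66} S.~Ginsburg and E.~H.~Spanier. Semigroups, Presburger formulas, and languages. \emph{Pacific J.\ Math.}, 16(2), 1966.

\bibitem{Granger91} P.~Granger. Static analysis of linear congruence equalities among variables of a program. In \emph{TAPSOFT}, 1991.

\bibitem{Haase18} C.~Haase. A survival guide to Presburger arithmetic. \emph{ACM SIGLOG News}, 5(3), 2018.

\bibitem{Karr76} M.~Karr. Affine relationships among variables of a program. \emph{Acta Informatica}, 6, 1976.

\bibitem{KZ26} Z.~Kincaid and S.~Zhu. A categorical basis for robust program analysis. arXiv:2604.11029, 2026.

\bibitem{LOPW21} E.~Lefaucheux, J.~Ouaknine, D.~Purser, and J.~Worrell. Porous invariants. In \emph{CAV}, 2021.

\bibitem{Matiyasevich93} Y.~Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.

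\bibitem{Monniaux19} D.~Monniaux. On the decidability of the existence of polyhedral invariants in transition systems. \emph{Acta Informatica}, 56(4), 2019.

\bibitem{Monniaux26} D.~Monniaux. The existence of polyhedral invariants is undecidable for linear systems. arXiv:2609.31146, 2026.

\bibitem{RZ18} F.~Ranzato and M.~Zanella. Invertible linear transforms of numerical abstract domains. In \emph{SAS}, 2018.

\bibitem{RSY04} T.~Reps, M.~Sagiv, and G.~Yorsh. Symbolic implementation of the best transformer. In \emph{VMCAI}, 2004.

\bibitem{Shoham18} S.~Shoham. Undecidability of inferring linear integer invariants. arXiv:1812.01069, 2018.

\bibitem{SK19} J.~Silverman and Z.~Kincaid. Loop summarization with rational vector addition systems. In \emph{CAV}, 2019.

\bibitem{Weispfenning99} V.~Weispfenning. Mixed real-integer linear quantifier elimination. In \emph{ISSAC}, 1999.

\bibitem{ZK21} S.~Zhu and Z.~Kincaid. Reflections on termination of linear loops. In \emph{CAV}, 2021.

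\end{thebibliography}

\appendix

\section{Proofs} \label{sec:proofs}

\subsection*{Proof of Lemma~\ref{lem:structure}}

(1)$\Rightarrow$(2). A trace of a coset is empty or a coset in $\Z$. A trace of $S$ is therefore the union of a finite set and a periodic set. The set $\N$ is not of this form, since it is infinite and its only periodic subset is empty. Neither is $\Z \setminus \set{0}$, since the only cofinite periodic set is $\Z$.

(3)$\Rightarrow$(1). The image of a flat under $y \mapsto \rho + qy$ is a coset, and $S$ has finitely many pieces.

(2)$\Rightarrow$(3). Let $Y \subseteq \Z^m$ be a Boolean combination of linear inequalities that has neither $\N$ nor $\Z \setminus \set{0}$ as a trace. We show by induction on $m$ that $Y$ is a finite union of flats. The case $m = 0$ is trivial.

We first claim that if $b + td \in Y$ for all sufficiently large $t$, then $b \in Y$. For some $B \geq 1$, membership of $b + td$ in $Y$ is constant for $t \geq B$ and constant for $t \leq -B$. So the trace $\set{t : b + tBd \in Y}$ contains all positive integers, and either all or none of the negative ones. If it omitted $0$, it would be $\Z \setminus \set{0}$ or a translate of $\N$. Both are excluded, which proves the claim.

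Write the non-constant inequalities that define $Y$ as $\lambda_i(y) + \gamma_i \geq 0$, where each $\lambda_i$ is a non-zero integer linear form and $\gamma_i \in \Z$. Suppose that some $d \in Y$ satisfies $|\lambda_i(d)| > |\gamma_i|$ for all $i$. Then for every $b \in \Z^m$ and all large $t$, the point $b + td$ satisfies exactly the same inequalities as $d$, and so lies in $Y$. By the claim, $Y = \Z^m$.

Otherwise, $Y$ is covered by the finitely many hyperplanes $\lambda_i(y) = j$ with $j \in \Z$ and $|j| \leq |\gamma_i|$. The integer points of such a hyperplane, if there are any, are the image of an injective affine map $\Z^{m-1} \to \Z^m$, and this map sends flats to flats. The preimage of $Y$ is a Boolean combination of linear inequalities, and its traces are traces of $Y$. The induction hypothesis applies to it, and the result follows. \qed

\subsection*{Proof of Lemma~\ref{lem:steps}}

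Fix $N$, and let $M \defeq (N+2)^r$. We first find a finite trace with more than $M$ elements, and then thin it to a step of length $N$.

By Lemma~\ref{lem:structure}, every piece is a finite union of flats. Each member has only $q^m$ pieces, so the number of flats required is unbounded. Choose a piece $Y = C_1 \cup \dots \cup C_k$ with $k > 2^r M^m$, where the $C_i$ are flats and none contains another. No flat is a finite union of smaller flats, so each $C_i$ contains a point $y_i$ that lies in no other $C_j$.

By the pigeonhole principle, there are $i \neq j$ such that $y_i$ and $y_j$ are congruent modulo $M$ and agree on each of the $r$ inequalities that define $Y$. Let $d \defeq (y_j - y_i)/M \in \Z^m$, and let
\[ R \defeq \set{t \in \Z : y_i + td \in Y} . \]
Each inequality has a constant truth value on the segment from $y_i$ to $y_j$, so $R$ contains $0,\dots,M$. If $R$ were infinite, one of the flats would contain two points of the line through $y_i$ and $y_j$. It would then contain both $y_i$ and $y_j$, contrary to their choice. So $R$ is finite.

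Each inequality changes its truth value at most once along the line. Hence $R$ consists of $p \leq r$ maximal intervals, with sizes $n_1 \leq \dots \leq n_p$. Let $w_h \defeq 1 + n_1 + \dots + n_h$, so that $w_0 = 1$ and $w_p > M$. If $n_{h+1} < (N+1)w_h$ held for all $h < p$, we would have $w_p < (N+2)^p \leq M$. So there is some $h < p$ with
\[ n_{h+1} \geq (N+1)\,w_h . \]

The $h$ shortest intervals contain $w_h - 1$ points in total, so they miss some residue class modulo $w_h$. Each remaining interval contains at least $N+1$ consecutive members of that class. Let $t_0$ be the least element of $R$ in the class. Then $\set{t : t_0 + tw_h \in R}$ contains $0,\dots,N$ and no negative integer. It is a step of length $N$, and it is a trace of a member of $\D$. \qed

\end{document}
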